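# The cost of control of compactly perturbed systems near the critical time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duprez and Olive proved that a compact perturbation of a linear system exactly controllable in time $T_0$ is exactly controllable in every time $T>T_0$, provided that it satisfies the Fattorini–Hautus test. In their setting (Hilbert spaces and admissible control operators) we determine, up to multiplicative constants, all the rates at which the cost of control can blow up when the time $T_0$ itself is lost. At all scales, the growth of the cost lies strictly between two consecutive integer powers of $1/(T-T_0)$. The larger integer is at most the codimension of the space reachable in time $T_0$. Conversely, every such rate is produced by a rank one perturbation of a conservative system with two scalar controls. In particular, the rate $(T-T_0)^{-\gamma}$, $\gamma>0$, occurs if and only if $\gamma$ is not an integer. With one scalar control, the time $T_0$ is never lost.

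## 1. Introduction and main results

This work measures the loss of time in the compactness-uniqueness method. The method goes back to [RT74, BLR92], among others. It was put in abstract form by Duprez and Olive [DO18], and recently extended to null controllability in [O26]. From an observability inequality with compact remainder in time $T_0$ and the Fattorini–Hautus test, it gives exact controllability in every time $T>T_0$. As pointed out in [DO18], what happens at $T_0$ may depend on the system. Controllability at the critical time is known to fail for some first order hyperbolic systems with local couplings (see [R78, CN19] and the discussion in [HO21]). When $T_0$ is lost, the cost of control blows up as $T\downarrow T_0$, and the method gives no information on the rate.

Blow-up rates have been studied in other situations. In dimension $d$, Seidman [S88] showed that the cost behaves like $T^{-k+1/2}$ as $T\downarrow0$, for an integer $1\le k\le d$. For waves on a compact manifold near the geometric control time, Laurent and Léautaud [LL16] gave a lower bound and, under a geometric condition, an upper bound that is exponential in the lower one. For a heat equation with a positive minimal time, Lissy [L17] showed that the cost of null controls can blow up arbitrarily fast. We know of no estimate in the framework of [DO18]. We prove that only certain rates are possible there (Theorem 1.1), and we construct an example for each of them (Theorem 1.2).

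We first fix the notation, for which we refer to [TW09]. Let $H,U$ be complex Hilbert spaces. Let $A$ generate a $C_0$-semigroup $S_A$ on $H$, and let $B\in\mathcal L(U,D(A^*)')$ be admissible for $A$. The input map of the system $y'=Ay+Bu$ is
$$\Phi_T\in\mathcal L(L^2(0,T;U),H),\qquad \Phi_Tu=\int_0^TS_A(T-s)Bu(s)\,ds .$$
Exact controllability in time $T$ means that $\Phi_T$ is onto. The *cost* $\mathcal C(T)$ is then the least constant such that every $y^1\in H$ equals $\Phi_Tu$ for some $u$ with $\|u\|\le\mathcal C(T)\|y^1\|$. By duality,
$$\mathcal C(T)^{-1}=\inf_{\|z\|=1}\|\Phi_T^*z\|. \tag{1.1}$$
We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. The constants may depend on the system, but not on the states and times that vary in the formula.

We consider the following assumptions, where $T_0>0$.

- **(H1)** There is a compact operator $P$ from $H$ into a Banach space such that $\|z\|\lesssim\|\Phi_{T_0}^*z\|+\|Pz\|$ for $z\in H$.
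- **(H2)** The Fattorini–Hautus test holds: $\ker(\lambda-A^*)\cap\ker B^*=\{0\}$ for every $\lambda\in\mathbb C$.
- **(H3)** $(A,B)$ is not exactly controllable in time $T_0$.

By [DO18, Lemma 2.3], (H1) holds if $A=A_0+K$, with $K$ compact and $(A_0,B)$ exactly controllable in time $T_0$. By [DO18, Theorem 4.1], (H1) and (H2) imply exact controllability in every time $T>T_0$. Under (H1), the space $\operatorname{Im}\Phi_{T_0}$ is closed and has finite codimension. We set
$$N=\ker\Phi_{T_0}^*=(\operatorname{Im}\Phi_{T_0})^\perp,\qquad d=\dim N,$$
and we define the *index* of the system by
$$\nu=\min\{k\ge1:\ N\cap D((A^*)^k)=\{0\}\}.$$

For an integer $k\ge1$, let $\mathcal Z_k$ be the set of functions $\Gamma:(0,1]\to(0,+\infty)$ for which there exist $\delta\in(0,1/2)$ and $C\ge1$ such that
$$\frac1C\Big(\frac ba\Big)^{k-1+\delta}\le\frac{\Gamma(a)}{\Gamma(b)}\le C\Big(\frac ba\Big)^{k-\delta},\qquad 0<a\le b\le1. \tag{1.2}$$
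Conditions of this type are known in approximation theory as Bari–Stechkin conditions [BS56]. Our first result shows that the cost always satisfies one of them.

**Theorem 1.1.** *Assume (H1), (H2) and (H3). Then $1\le\nu\le d$, and the function $\varepsilon\mapsto\mathcal C(T_0+\varepsilon)$ belongs to $\mathcal Z_\nu$. In particular, for some $\delta>0$,*
$$\varepsilon^{-(\nu-1+\delta)}\lesssim\mathcal C(T_0+\varepsilon)\lesssim\varepsilon^{-(\nu-\delta)},\qquad 0<\varepsilon\le1. \tag{1.3}$$
*Moreover, for small $\varepsilon>0$,*
$$\mathcal C(T_0+\varepsilon)^{-1}\asymp\min_{z\in N,\ \|z\|=1}\big\|(S_A(\varepsilon)^*-\mathrm{Id})^\nu z\big\|. \tag{1.4}$$

The second result shows that there is no other restriction, even for perturbations of rank one.

**Theorem 1.2.** *Let $\nu\ge1$ be an integer and let $\Gamma\in\mathcal Z_\nu$. There exist a Hilbert space $H$, a skew-adjoint operator $A_0$ on $H$, an admissible control operator $B$ with $U=\mathbb C^2$, and a skew-adjoint operator $K\in\mathcal L(H)$ of rank one, such that:*

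1. *$(A_0,B)$ is exactly controllable in time $T_0=2\pi$.*
2. *$(A_0+K,B)$ satisfies (H1), (H2) and (H3), with index $\nu$ and $d=\nu$.*
3. *The cost of $(A_0+K,B)$ satisfies $\mathcal C(T_0+\varepsilon)\asymp\Gamma(\varepsilon)$ for $0<\varepsilon\le1$.*

The function $\varepsilon^{-\gamma}\log^\beta(e/\varepsilon)$ belongs to $\mathcal Z_k$ exactly when $k-1<\gamma<k$. The two theorems therefore give:

**Corollary 1.3.** *Let $\gamma\ge0$ and $\beta\in\mathbb R$. There is a system satisfying (H1), (H2), (H3) and*
$$\mathcal C(T_0+\varepsilon)\asymp\varepsilon^{-\gamma}\log^\beta(e/\varepsilon),\qquad 0<\varepsilon\le1,$$
*if and only if $\gamma$ is not an integer.*

Thus the conclusion of [DO18, Corollary 1.3] can be strengthened to $\mathcal C(T)\lesssim(T-T_0)^{-d}$ near $T_0$, and no smaller exponent works for all systems with a given $d$. Although only $d$ directions are missing at time $T_0$, reaching them can be more expensive than Seidman's exponent $d-1/2$ would suggest. On the other hand, a logarithmic blow-up is impossible.

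The number of controls in Theorem 1.2 cannot be reduced.

**Proposition 1.4.** *Let $U=\mathbb C$, let $(A_0,B)$ be exactly controllable in time $T_0$, and let $K\in\mathcal L(H)$ be compact. If $(A_0+K,B)$ satisfies (H2), then it is exactly controllable in time $T_0$.*

This applies to the boundary controlled transport equation with an arbitrary $L^2$ integral kernel. For that equation the statement was conjectured in [CHO16], and proved there for kernels depending only on the first variable.

Section 2 contains the proofs. In Section 3 we show that a string controlled at both ends has arbitrarily large blow-up exponents under analytic nonlocal perturbations. In Section 4 we show that no general bound survives if (H1) is only assumed at times larger than the minimal one. An estimate on an infinite product is left to Appendix A.

## 2. Proofs of the results

Until the end of the proof of Theorem 1.1 we assume (H1), (H2) and (H3). We use Peetre's lemma [P61] in the following form: if a bounded operator $L$ between Banach spaces satisfies $\|z\|\lesssim\|Lz\|+\|Pz\|$ with $P$ compact, then $L$ has finite dimensional kernel and closed range. In particular $1\le d<+\infty$.

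Write $G=A^*$ and $S(t)=S_A(t)^*$, and fix a resolvent $R=(\mu-G)^{-1}$. The *output* of $z\in D(G)$ is the function $(Yz)(t)=B^*S(t)z$. By admissibility, $Y$ extends to $H$, and (see [TW09, Section 4.3])
$$\|Yz\|_{L^2(0,T)}=\|\Phi_T^*z\|\le C_T\|z\|,\qquad YS(h)z=(Yz)(\cdot+h). \tag{2.1}$$
If $z\in D(G^k)$, then $Yz$ is locally $H^k$ and $(Yz)^{(k)}=YG^kz$.

Let $N_k=N\cap D(G^k)$, and let $M_k$ be the orthogonal complement of $N_k$ in $N$. Thus $N_0=M_\nu=N$. The first assertion below is the classical argument of [RT74, BLR92, DO18].

**Lemma 2.1.** *We have $\nu\le d$, and*
$$\|w\|\lesssim\|Yw\|_{L^2(0,T_0)}+\|R^\nu w\|,\qquad w\in H. \tag{2.2}$$

*Proof.* Differentiating the output shows that $GN_{k+1}\subset N_k$. If $N_{k+1}=N_k\ne\{0\}$, then $G$ has an eigenvector $z\in N_k$. Its output $e^{\lambda t}B^*z$ vanishes on $(0,T_0)$, which contradicts (H2). Hence $\dim N_k$ decreases strictly until it reaches zero, and $N_d=\{0\}$.

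The operator $w\mapsto(\Phi_{T_0}^*w,R^\nu w)$ is injective. It has closed range by (H1) and Peetre's lemma. This gives (2.2). ∎

For $z\in N$, set $v_z(t)=(Yz)(T_0+t)$ for $t>0$ and $v_z(t)=0$ for $t<0$. Then $(Yz)(t)=v_z(t-T_0)$ for almost every $t>0$. We measure $v_z$ near $0$ in two ways:
$$m_z(r)=\|v_z\|_{L^2(0,r)},\qquad \ell_z(r)=r^{-1/2}\|v_z\|_{L^1(0,r)}\le m_z(r).$$
We have $m_z(r)=\|\Phi^*_{T_0+r}z\|$, and the system is exactly controllable in time $T_0+r$. Therefore $m_z(r)\asymp\|z\|$ as long as $r$ stays in a compact subset of $(0,+\infty)$.

We regularize with the usual averages of semigroup theory (see [BB67]). Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi=1$ and $\int s^j\phi(s)\,ds=0$ for $1\le j\le\nu-1$. For $0<r\le1$ set
$$J_rw=\int_0^1\phi(s)S(rs)w\,ds,\quad\text{so that}\quad G^kJ_rw=(-r)^{-k}\int_0^1\phi^{(k)}(s)S(rs)w\,ds.$$
The operators $J_r$ are uniformly bounded and tend strongly to $\mathrm{Id}$ as $r\to0$. Taylor's formula gives $\|w-J_rw\|\lesssim r^j\|G^jw\|$ for $w\in D(G^j)$ and $0\le j\le\nu$. Taking $w=G^kR^\nu z$, we obtain
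$$\|G^kR^\nu(z-J_rz)\|\lesssim r^{\nu-k}\|z\|,\qquad z\in H,\quad 0\le k\le\nu. \tag{2.3}$$

**Lemma 2.2.** *For $z\in N$, $1\le k\le\nu$, $0<r\le1$ and $0<a\le b\le1$, we have*
$$\|z-J_rz\|\lesssim\ell_z(r)+r^\nu\|z\|, \tag{2.4}$$
$$\|G^kJ_rz\|\lesssim r^{-k}\ell_z(r)+\|z\|, \tag{2.5}$$
$$\|G^k(J_a-J_b)z\|\lesssim a^{-k}\ell_z(a)+b^{-k}\ell_z(b)+b^{\nu-k}\|z\|. \tag{2.6}$$

*Proof.* Let $\psi\in C_c^\infty(0,1)$ and $w=\int_0^1\psi(s)S(rs)z\,ds$. For $-T_0<t<0$,
$$(Yw)(T_0+t)=\int_0^1\psi(s)v_z(t+rs)\,ds=\int_0^r\frac1r\,\psi\Big(\frac{\tau-t}r\Big)v_z(\tau)\,d\tau .$$
Minkowski's inequality gives $\|Yw\|_{L^2(0,T_0)}\le\|\psi\|_{L^2}\,\ell_z(r)$. Hence
$$\|YG^kJ_rz\|_{L^2(0,T_0)}\lesssim r^{-k}\ell_z(r),\qquad 0\le k\le\nu.$$
Recall also that $Yz=0$ on $(0,T_0)$. Now apply (2.2) to $z-J_rz$, to $G^kJ_rz$ and to $G^k(J_a-J_b)z$. The term containing $R^\nu$ is bounded by (2.3) in the first and third cases, and by $C\|z\|$ in the second. ∎

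We next compare $m_z$ with the $K$-functional
$$\mathcal K_z(r)=\inf_{w\in D(G^\nu)}\big(\|z-w\|+r^\nu\|G^\nu w\|\big).$$

**Lemma 2.3.** *For $1\le k\le\nu$ and $0<r\le1$, we have*
$$r^k\|z\|\lesssim m_z(r),\qquad z\in M_k, \tag{2.7}$$
$$m_z(2r)\lesssim m_z(r),\qquad z\in N. \tag{2.8}$$
*Moreover, there is $r_0\in(0,1]$ such that*
$$m_z(r)\asymp\|(S(r)-\mathrm{Id})^\nu z\|\asymp\mathcal K_z(r)\asymp\ell_z(r),\qquad z\in N,\quad 0<r\le r_0. \tag{2.9}$$

*Proof.* We claim that $r^{-k}m_z(r)\to+\infty$ as $r\to0$, uniformly on the unit sphere of $M_k$. Otherwise there are $r_n\to0$ and unit vectors $z_n\to z$ in $M_k$ such that $r_n^{-k}m_{z_n}(r_n)$ is bounded. Then $J_{r_n}z_n\to z$, and $G^kJ_{r_n}z_n$ is bounded by (2.5). The graph of $G^k$ is closed, hence weakly closed, so $z\in D(G^k)$. This contradicts $M_k\cap N_k=\{0\}$. The claim follows, and it implies (2.7).

Let $z\in N$ and $r\le\min(1,T_0/\nu)$. The output of $(S(r)-\mathrm{Id})^\nu z$ is
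$$\sum_{j=0}^\nu(-1)^{\nu-j}\binom\nu j v_z(t+jr-T_0).$$
For $T_0-\nu r<t<T_0-(\nu-1)r$, only the term $j=\nu$ remains, and its argument runs over $(0,r)$. With (2.1), this gives the first inequality in
$$m_z(r)\lesssim\|(S(r)-\mathrm{Id})^\nu z\|\lesssim\mathcal K_z(r)\lesssim\ell_z(r)+r^\nu\|z\|.$$
The second one holds because $\|(S(r)-\mathrm{Id})^\nu w\|\lesssim r^\nu\|G^\nu w\|$ on $D(G^\nu)$. For the third one, take $w=J_rz$ and use (2.4) and (2.5). By the claim with $k=\nu$, we have $r^\nu\|z\|=o(m_z(r))$ uniformly in $z\in N$. Absorbing this term and recalling that $\ell_z\le m_z$, we get (2.9).

If $2r\le r_0$, then (2.8) follows from $\mathcal K_z(2r)\le2^\nu\mathcal K_z(r)$. Otherwise both sides of (2.8) are comparable to $\|z\|$. ∎

The next lemma excludes the positive integer exponents: if $m_z(r)\asymp r^k$, its left-hand side is of order $\log(b/a)$ while its right-hand side is bounded. The phenomenon is analogous to Shneiberg's stability theorem on interpolation scales [Sh74], which we do not use.

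**Lemma 2.4.** *Let $z\in N$, $1\le k\le\nu$ and $g(r)=r^{-2k}m_z(r)^2$. Then, uniformly in $z$,*
$$\int_a^bg(r)\,\frac{dr}r\lesssim g(a)+g(b),\qquad 0<a\le b\le1.$$

*Proof.* Write $v=v_z$ and $v_r(t)=\int_0^1\phi(s)v(t+rs)\,ds$. The function $v_r$ is smooth on $\mathbb R$, vanishes for $t\le-r$, and equals $(YJ_rz)(T_0+t)$ for $t>0$. Putting the derivatives on $\phi$ and using (2.8), we find
$$\|v_a^{(k)}\|^2_{L^2(-a,0)}\lesssim g(a),\qquad \|v_b^{(k)}\|^2_{L^2(0,b)}\lesssim b^{-2k}m_z(2b)^2\lesssim g(b).$$
By (2.7) we have $r^\nu\|z\|\lesssim m_z(r)$. Thus (2.1), (2.6) and (2.4) give
$$\|v_a^{(k)}-v_b^{(k)}\|^2_{L^2(0,1)}\lesssim g(a)+g(b),\qquad \|v-v_a\|^2_{L^2(0,1)}\lesssim a^{2k}g(a). \tag{2.10}$$
It follows that $\|v_a^{(k)}\|^2_{L^2(-a,b)}\lesssim g(a)+g(b)$. Since $v_a$ is flat at $-a$, Hardy's inequality yields
$$\int_{-a}^b\frac{\|v_a(t)\|^2}{(t+a)^{2k}}\,dt\lesssim g(a)+g(b).$$
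By the second estimate in (2.10), the same bound holds for the integral over $(0,b)$ with $v$ in place of $v_a$. Finally, by Fubini's theorem,
$$\int_a^bg(r)\frac{dr}r=\int_0^b\|v(t)\|^2\int_{\max(a,t)}^b\frac{dr}{r^{2k+1}}\,dt\lesssim\int_0^b\frac{\|v(t)\|^2}{(t+a)^{2k}}\,dt .\qquad\blacksquare$$

**Lemma 2.5.** *There are $\delta\in(0,1/2)$ and $C\ge1$ such that, for $0<a\le b\le1$,*
$$m_z(a)\le C\,(a/b)^{k+\delta}\,m_z(b),\qquad z\in N_k,\quad 0\le k\le\nu-1, \tag{2.11}$$
$$m_z(a)\ge C^{-1}(a/b)^{k-\delta}\,m_z(b),\qquad z\in M_k,\quad 1\le k\le\nu. \tag{2.12}$$

*Proof.* Both inequalities remain true when $\delta$ is decreased, so each $k$ can be treated separately. We keep the notation $g$ of Lemma 2.4. All constants are independent of $z$.

*Proof of (2.11) for $k=0$.* We use Widman's hole-filling argument [W71]. By (2.9), there is $C_1\ge1$ such that $m_z(r)\le C_1\ell_z(r)$ for $r\le r_0$. Let $\theta=1/(4C_1^2)$. The Cauchy–Schwarz inequality gives
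$$\ell_z(r)\le\theta^{1/2}m_z(r)+\|v_z\|_{L^2(\theta r,r)}.$$
Hence $\theta\,m_z(r)^2\le\|v_z\|^2_{L^2(\theta r,r)}$, that is, $m_z(\theta r)^2\le(1-\theta)m_z(r)^2$. Iteration proves (2.11) for $b\le r_0$. The case $r_0<b\le1$ follows because $m_z$ is nondecreasing.

*Proof of (2.11) for $k\ge1$.* If $z\in N_k$, then $v_z\in H^k_{\rm loc}(\mathbb R;U)$ and $v_z=0$ on $(-\infty,0)$. Thus $m_z(a)\le a^k\|v_z^{(k)}\|_{L^2(0,a)}$, and $g(a)\to0$ as $a\to0$. Lemma 2.4 then gives
$$I(b):=\int_0^bg(r)\frac{dr}r\lesssim g(b).$$
Conversely, integrating over $(b/2,b)$ and using (2.8), we get $g(b)\lesssim I(b)$. For some $\delta>0$ we have $bI'(b)=g(b)\ge2\delta I(b)$, so $b^{-2\delta}I(b)$ is nondecreasing. Since $I\asymp g$, this is (2.11).

*Proof of (2.12).* If $z\in M_k$, then $g(1)\lesssim\|z\|^2\lesssim g(a)$ by (2.7). Lemma 2.4 gives
$$\widetilde I(a):=g(1)+\int_a^1g(r)\frac{dr}r\lesssim g(a).$$
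Conversely $g(a)\lesssim\widetilde I(a)$, because $g(r)\ge4^{-k}g(a)$ for $a\le r\le\min(2a,1)$. For some $\delta>0$ we have $-a\widetilde I'(a)=g(a)\ge2\delta\widetilde I(a)$, so $a^{2\delta}\widetilde I(a)$ is nonincreasing. Since $\widetilde I\asymp g$, this is (2.12). ∎

It remains to see that the cost is governed by the smoothest elements of $N$. Set
$$m(r)=\min_{z\in N,\ \|z\|=1}m_z(r),\qquad m_*(r)=\min_{z\in N_{\nu-1},\ \|z\|=1}m_z(r).$$

**Lemma 2.6.** *For $0<r\le1$ we have $\mathcal C(T_0+r)^{-1}\asymp m(r)\asymp m_*(r)$.*

*Proof.* By (1.1), $\mathcal C(T_0+r)^{-1}\le m(r)\le m_*(r)$. Let $w=z+z^\perp$ with $z\in N$ and $z^\perp\in N^\perp$. Since $\Phi_{T_0}^*$ has closed range,
$$\|z^\perp\|\lesssim\|\Phi_{T_0}^*w\|\le\|\Phi^*_{T_0+r}w\|.$$
Consequently,
$$m(r)\|z\|\le m_z(r)\le\|\Phi^*_{T_0+r}w\|+C\|z^\perp\|\lesssim\|\Phi^*_{T_0+r}w\|.$$
As $m(r)\lesssim1$, we get $m(r)\|w\|\lesssim\|\Phi^*_{T_0+r}w\|$. This proves the first equivalence.

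The second one is trivial if $\nu=1$. Assume $k=\nu-1\ge1$, and write $z\in N$ as $z'+z''$ with $z'\in N_k$ and $z''\in M_k$. For $\theta\in(0,1)$, Lemma 2.5 gives
$$m_z(r)\ge m_{z''}(\theta r)-m_{z'}(\theta r)\ge C^{-1}\theta^{k-\delta}m_{z''}(r)-C\theta^{k+\delta}\big(m_z(r)+m_{z''}(r)\big).$$
Fix $\theta$ with $C^2\theta^{2\delta}<1$. We obtain $m_{z''}(r)\lesssim m_z(r)$, and therefore $m_{z'}(r)\lesssim m_z(r)$.

By definition, $m_*(r)\|z'\|\le m_{z'}(r)$. By (2.11) and (2.7), $m_*(r)\|z''\|\lesssim r^k\|z''\|\lesssim m_{z''}(r)$. Adding these inequalities gives $m_*(r)\|z\|\lesssim m_z(r)$. ∎

*Proof of Theorem 1.1.* The bound on $\nu$ is in Lemma 2.1. Every $z\in N_{\nu-1}$ satisfies (2.11) with $k=\nu-1$ and (2.12) with $k=\nu$. Taking minima over the unit sphere of $N_{\nu-1}$, we get
$$C^{-1}(a/b)^{\nu-\delta}\,m_*(b)\le m_*(a)\le C(a/b)^{\nu-1+\delta}\,m_*(b).$$
By Lemma 2.6, the cost belongs to $\mathcal Z_\nu$, and $b=1$ gives (1.3). Formula (1.4) follows from Lemma 2.6 and (2.9). ∎

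We turn to the construction, which uses two classical facts. Let $(\lambda_n)_{n\in\mathbb Z}$ be a real sequence such that
$$\lambda_{-n}=-\lambda_n,\qquad \sup_n|\lambda_n-n|<\tfrac14, \tag{2.13}$$
and let $F(\zeta)=\zeta\prod_{n\ge1}(1-\zeta^2/\lambda_n^2)$. By Kadec's theorem [K64], $(e^{i\lambda_nt})_{n\in\mathbb Z}$ is a Riesz basis of $L^2(-\pi,\pi)$. By the Paley–Wiener–Levinson interpolation formula [Le40, Chapter IV], for $\zeta\in\mathbb C\setminus\{\lambda_n\}$ the expansion of $e^{i\zeta t}$ in this basis is
$$e^{i\zeta t}=\sum_{n\in\mathbb Z}\frac{F(\zeta)}{F'(\lambda_n)(\zeta-\lambda_n)}\,e^{i\lambda_nt}. \tag{2.14}$$
The following lemma is proved in Appendix A.

**Lemma 2.7.** *For every $\Gamma\in\mathcal Z_\nu$ there is a sequence satisfying (2.13) such that*
$$|F(is)|\asymp e^{\pi s}s^{1/2-\nu}\,\Gamma(1/s),\qquad s\ge1.$$

In the unperturbed system below, the first output is a series in the basis $(e^{i\lambda_nt})$, and the second one observes finitely many further modes. The perturbation hides some of these modes from the second output. The first output is then left with $\nu$ frequencies too many.

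*Proof of Theorem 1.2.* Let $(\lambda_n)$ be given by Lemma 2.7, and set $\rho_n=|F'(\lambda_n)|^{-2}$. Let $\delta$ be the constant of (1.2) for $\Gamma$.

**Step 1: estimates on $\rho_n$.** Take $\zeta=is$ in (2.14), with $s\ge1$. The squared norm of $e^{-st}$ in $L^2(-\pi,\pi)$ is comparable to $e^{2\pi s}/s$. The Riesz basis property therefore gives
$$W(s):=\sum_{n\in\mathbb Z}\frac{\rho_n}{\lambda_n^2+s^2}\asymp\frac{s^{2\nu-2}}{\Gamma(1/s)^2}.$$
By (1.2), we have $s^2W(s)\gtrsim s^{2\delta}$, and $W(\sigma s)\lesssim\sigma^{-2\delta}W(s)$ for $\sigma\ge1$. The first inequality and the finiteness of $W(1)$ show that
$$\sum_n\rho_n=+\infty,\qquad \sum_n\frac{\rho_n}{1+n^2}<+\infty. \tag{2.15}$$
The terms of $W(s)$ with $|\lambda_n|>\sigma s$ add up to at most $2W(\sigma s)$. For a fixed large $\sigma$, this is at most $W(s)/2$. The terms with $|\lambda_n|\le\sigma s$ thus carry at least half of $W(s)$, and we deduce
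$$\sum_{n\in\mathbb Z}\frac{\rho_n}{(\lambda_n^2+s^2)^\nu}\asymp s^{2-2\nu}W(s)\asymp\frac1{\Gamma(1/s)^2}. \tag{2.16}$$

**Step 2: the systems.** Let $H=\ell^2(\mathbb Z\setminus\{0\})\oplus\mathbb C^{\nu+3}$, with elements $(c,x)$, where $x=(x_0,\dots,x_{\nu+2})$. Set $\mu_j=j+1/2$. These numbers differ from all the $\lambda_n$. With $\mathbf 1=(1,\dots,1)$, define the Hermitian matrices
$$L=\operatorname{diag}(\mu_0,\dots,\mu_{\nu+2}),\qquad L_0x=Lx-\frac{\langle x,L\mathbf 1\rangle}{\langle\mathbf 1,L\mathbf 1\rangle}\,L\mathbf 1 .$$
Note that $L_0\mathbf 1=0$. On the domain $\{\sum n^2|c_n|^2<+\infty\}$, define
$$A_0^*(c,x)=\big((i\lambda_nc_n)_n,\ iL_0x\big),\qquad A^*(c,x)=\big((i\lambda_nc_n)_n,\ iLx\big),$$
$$B^*(c,x)=\Big(\sum_{n\ne0}c_n+\sum_{j=0}^{\nu+2}x_j,\ \ x_{\nu+1}-x_{\nu+2}\Big).$$
The operators $A_0$ and $A$ are skew-adjoint, and $K=A-A_0$ extends to a skew-adjoint operator of rank one. The upper Riesz inequality shows that $B$ is admissible. Both groups are unitary, so we may observe on $(-\pi,\pi)$ instead of $(0,2\pi)$. This replaces $N$ by $S(\pi)N$, which changes neither $d$, nor the index, nor the $K$-functionals.

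**Step 3: $(A_0,B)$ is exactly controllable in time $2\pi$.** The first output of $(c,x)$ is $\langle x,\mathbf 1\rangle+\sum_{n\ne0}c_ne^{i\lambda_nt}$. Since $\lambda_0=0$, its norm is comparable to $|\langle x,\mathbf 1\rangle|+\|c\|$. The second output depends only on the projection of $x$ on the $L_0$-invariant space $\mathbf 1^\perp$. By the finite dimensional Hautus test, it remains to show that
$$L_0x=\alpha x,\qquad \langle x,\mathbf 1\rangle=0,\qquad x_{\nu+1}=x_{\nu+2}$$
imply $x=0$.

The first equation gives $(\mu_j-\alpha)x_j=\beta\mu_j$ for some $\beta\in\mathbb C$ and all $j$. Setting $\xi=x_{\nu+1}$, we have $\mu_j(\xi-\beta)=\alpha\xi$ for $j=\nu+1$ and $j=\nu+2$. Hence $\xi=\beta$ and $\alpha\beta=0$. If $\alpha=0$, then $x=\beta\mathbf 1$. If $\beta=0$, then $x$ has at most one nonzero coordinate. In both cases, $\langle x,\mathbf 1\rangle=0$ forces $x=0$.

It follows that $(A,B)$ satisfies (H1). It also satisfies (H2). Indeed, $A^*$ is diagonal with simple eigenvalues, and the first component of $B^*$ equals $1$ on every basis vector.

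**Step 4: the space $N$ of $(A,B)$.** The second output vanishes on $(-\pi,\pi)$ exactly when $x_{\nu+1}=x_{\nu+2}=0$. Assume this, and set
$$Q(\zeta)=\sum_{j=0}^\nu\frac{x_jF(\mu_j)}{\zeta-\mu_j}.$$
By (2.14), the first output on $(-\pi,\pi)$ is
$$\sum_{n\ne0}c_ne^{i\lambda_nt}-\sum_{n\in\mathbb Z}\frac{Q(\lambda_n)}{F'(\lambda_n)}\,e^{i\lambda_nt}.$$
It vanishes exactly when $Q(0)=0$ and $c_n=Q(\lambda_n)/F'(\lambda_n)$ for $n\ne0$. Since $F(\mu_j)\ne0$, the states with zero output correspond linearly and bijectively to the polynomials $q$ of degree at most $\nu-1$, through
$$Q(\zeta)=\frac{\zeta\,q(\zeta)}{\prod_{j=0}^\nu(\zeta-\mu_j)}.$$
Hence $d=\nu$ and (H3) holds.

For $q\ne0$ and large $|n|$, we have $|c_n|^2\asymp\rho_n|n|^{2(\deg q-\nu)}$. By (2.15), the corresponding state lies in $D((A^*)^k)$ if and only if $k+\deg q\le\nu-1$. The index is therefore $\nu$, and $N_{\nu-1}$ is spanned by the state $z=(c,x)$ given by $q=1$.

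**Step 5: the cost.** For this state, $|c_n|^2\asymp\rho_n|\lambda_n|^{-2\nu}$ for all $n\ne0$. Minimize $\|z-w\|^2+s^{-2\nu}\|(A^*)^\nu w\|^2$ over $w$, one coordinate at a time. For $s\ge1$ this gives
$$\mathcal K_z(1/s)^2\asymp\sum_{n\ne0}\frac{|c_n|^2\lambda_n^{2\nu}}{\lambda_n^{2\nu}+s^{2\nu}}+\sum_{j=0}^\nu\frac{|x_j|^2\mu_j^{2\nu}}{\mu_j^{2\nu}+s^{2\nu}}\asymp\sum_{n\in\mathbb Z}\frac{\rho_n}{(\lambda_n^2+s^2)^\nu},$$
where the finite sum accounts for the term $n=0$. Lemma 2.6, (2.9) and (2.16) now yield $\mathcal C(T_0+\varepsilon)\asymp\Gamma(\varepsilon)$ for $\varepsilon\le r_0$. On $[r_0,1]$, both sides are comparable to $1$. ∎

The last proof of this section is modelled on Coburn's lemma [C66], according to which a nonzero scalar Toeplitz operator is injective or has dense range.

*Proof of Proposition 1.4.* Suppose that the conclusion fails, so that $(A_0+K,B)$ satisfies (H1), (H2) and (H3). Let $\Psi_T$ be the input map of $(A_0,B)$. The operator $\Psi_{T_0}^*$ is injective, and $\Phi_{T_0}^*-\Psi_{T_0}^*$ is compact by [DO18, Lemma 2.3]. If $\Phi_{T_0}^*$ were onto $L^2(0,T_0)$, it would be Fredholm of index $d\ge1$. The same would then hold for $\Psi_{T_0}^*$, which contradicts its injectivity.

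The range of $\Phi_{T_0}^*$ is thus a proper closed subspace. Choose $\psi\ne0$ in $L^2(0,T_0)$ such that $\int_0^{T_0}\psi(s)(Yw)(T_0-s)\,ds=0$ for all $w\in H$. With $w=S(t)z$ and $z\in N\setminus\{0\}$, this reads
$$\int_0^{T_0}\psi(s)v_z(t-s)\,ds=0,\qquad t\ge0.$$
By (2.1), $\|v_z\|_{L^2(n,n+1)}$ grows at most exponentially in $n$. The product of the Laplace transforms of $\psi$ and $v_z$ therefore vanishes on a half-plane. Hence $v_z=0$, which contradicts $m_z(1)>0$. ∎

## 3. An example

In Theorem 1.2 the unperturbed system depends on the prescribed rate. Arbitrarily large exponents already occur for one classical system. Consider a string with a nonlocal potential, controlled at both ends:
$$\begin{cases}\displaystyle y_{tt}=y_{xx}+\int_0^\pi k(x,\xi)\,y(t,\xi)\,d\xi&\text{in }(0,T)\times(0,\pi),\\[2pt] y(t,0)=u_1(t),\quad y(t,\pi)=u_2(t)&\text{in }(0,T).\end{cases} \tag{3.1}$$
The state is $(y,y_t)\in L^2(0,\pi)\times H^{-1}(0,\pi)$, and $U=\mathbb C^2$. For $k=0$, the system is exactly controllable in time $T_0=\pi$.

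**Theorem 3.1.** *For every integer $p\ge1$ there is a real symmetric trigonometric polynomial $k(x,\xi)$ with the following properties. System (3.1) satisfies the Fattorini–Hautus test, its reachable space in time $\pi$ has codimension $2p$, and*
$$\mathcal C(\pi+\varepsilon)\asymp\varepsilon^{-2p+1/2},\qquad 0<\varepsilon\le1.$$

*Proof.* By the usual duality, the adjoint system is the same equation with homogeneous Dirichlet conditions, posed in $H_0^1\times L^2$ and observed through the two Neumann traces. Let $\varphi_n(x)=\sqrt{2/\pi}\sin nx$. For $f=\sum f_n\varphi_n$, the sum and the difference of $f'(0)$ and $f'(\pi)$ are, up to a common constant,
$$\beta_+(f)=\sum_{n\text{ even}}nf_n,\qquad \beta_-(f)=\sum_{n\text{ odd}}nf_n .$$
We use these as outputs. Each of the families $(e^{int})_{n\text{ even}}$ and $(e^{int})_{n\text{ odd}}$ is an orthogonal basis of $L^2(0,\pi)$. This proves the exact controllability in time $\pi$ for $k=0$. Hence (H1) holds whenever $k$ has finite rank.

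Let $\mathcal I=\{1\}\cup\{2,4,\dots,2p+2\}$, and let $E$ be the real span of the $\varphi_n$, $n\in\mathcal I$. Choose a unit vector $\psi_{2p+2}\in E$ orthogonal to the hyperplane $E\cap\ker\beta_+$. This hyperplane contains $\varphi_1$. It therefore has an orthonormal basis $\psi_1,\psi_2,\psi_4,\dots,\psi_{2p}$ with no element orthogonal to $\varphi_1$. Put $\psi_n=\varphi_n$ for $n\notin\mathcal I$, and
$$k(x,\xi)=\sum_{n\in\mathcal I}n^2\big(\varphi_n(x)\varphi_n(\xi)-\psi_n(x)\psi_n(\xi)\big).$$
The spatial operator in (3.1) then has the orthonormal eigenbasis $(\psi_n)$, with simple eigenvalues $-n^2$.

For each $n$, exactly one of the numbers $\beta_\pm(\psi_n)$ is nonzero, and its modulus is comparable to $n$. It is $\beta_+(\psi_n)$ if $n$ is even and $n>2p$, and $\beta_-(\psi_n)$ otherwise. In particular (H2) holds. Moreover, the adjoint states have coordinates $(c_n)_{n\ne0}$, with norm comparable to $\|c\|_{\ell^2}$, in which the outputs are
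$$\sum_{n\text{ even},\ |n|>2p}c_ne^{int}\qquad\text{and}\qquad\sum_{n\text{ odd}}c_ne^{int}+f(t),\quad\text{where } f(t)=\sum_{1\le|j|\le p}c_{2j}e^{2ijt}.$$

For each such $f$, exactly one choice of the other coordinates makes both outputs vanish on $(0,\pi)$. Thus $d=2p$. For the corresponding $z\in N$, the first output vanishes identically. The sum over odd $n$ is $\pi$-antiperiodic and $f$ is $\pi$-periodic, so the second output equals $2f(t)$ at time $\pi+t$, for $0<t<\pi$. Hence $m_z(\varepsilon)\asymp\|f\|_{L^2(0,\varepsilon)}$.

The functions $f$ form the solution space of a linear differential equation of order $2p$. Therefore $\|z\|\asymp\sum_{j<2p}|f^{(j)}(0)|$, and Taylor's formula gives, for small $\varepsilon$,
$$\|f\|_{L^2(0,\varepsilon)}\ge c\sum_{j<2p}\varepsilon^{j+1/2}|f^{(j)}(0)|-C\varepsilon^{2p+1/2}\|z\|\gtrsim\varepsilon^{2p-1/2}\|z\|.$$
This order is attained when $f$ has a zero of order $2p-1$ at $0$. Lemma 2.6 concludes the proof. ∎

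## 4. Additional comments

For $\Gamma(\varepsilon)=\varepsilon^{-\gamma}$ with $\nu-1<\gamma<\nu$, the computation of Appendix A shows that one can take
$$\lambda_n=n-\tfrac12\big(\gamma-\nu+\tfrac12\big)\operatorname{sgn}n .$$
Seidman's exponent $\nu-1/2$ corresponds to the harmonic frequencies. The two forbidden exponents $\nu-1$ and $\nu$ correspond exactly to the limiting constant $1/4$ in Kadec's theorem.

Theorem 1.1 uses (H1) at the minimal time itself. The results of [DO18] also apply when the unperturbed system is only controllable in every larger time, for instance in every time $T>0$. In that generality they cannot be made quantitative, even if the unperturbed cost is polynomial and the perturbation is small.

**Proposition 4.1.** *There are a skew-adjoint operator $A_0$ and a bounded control operator $B$, with $U$ infinite dimensional, such that:*

1. *The cost of $(A_0,B)$ is comparable to $T^{-5/2}$ as $T\downarrow0$.*
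2. *For every nonincreasing $\Gamma:(0,1]\to(0,+\infty)$ there is a compact skew-adjoint $K$, of arbitrarily small norm, such that $(A_0+K,B)$ is exactly controllable in every time $T>0$ and has cost $\mathcal C(T)\ge\Gamma(T)$ for all small $T$.*

*Proof.* Let $X=L^2(\mathbb R;\mathbb C^3)$, $H=\ell^2(\mathbb N;X)$ and $U=\ell^2(\mathbb N;L^2(\mathbb R))$. On each copy of $X$, let
$$A_0^*=-\partial_x+\Lambda,\qquad B^*z=z_1,\qquad \Lambda=\begin{pmatrix}0&1&0\\-1&0&1\\0&-1&0\end{pmatrix}.$$
Translations are unitary and commute with $\Lambda$ and $B^*$. The observability constant is therefore that of the equation $z'=\Lambda z$ in $\mathbb C^3$, observed through $z_1$. The first item follows from [S88].

For $0<\tau<1/2$, let $V_\tau$ be the skew-adjoint operator on $X$ given by
$$V_\tau z=\mathbf 1_{(0,2\tau)}(x)\tan x\;(-z_3,0,z_1).$$
Let $\chi\in C_c^\infty(0,\tau)$ have $L^2$ norm one. For $0\le t\le\tau$, the function
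$$z(t,x)=\chi(x-t)\,(0,\sin x,\cos x)$$
solves $z_t=(A_0^*+V_\tau)z$. It has norm one and zero output.

Let $\Pi_j$ be orthogonal projections of finite rank tending strongly to the identity of $X$. Replace $V_\tau$ by $\Pi_jV_\tau\Pi_j$, keeping the initial state. By Duhamel's formula, the solution changes on $[0,\tau]$ by at most
$$\int_0^\tau\|(\Pi_jV_\tau\Pi_j-V_\tau)z(s)\|\,ds,$$
which tends to $0$ as $j\to+\infty$. Hence there is a skew-adjoint operator $K_\tau$ of finite rank, with $\|K_\tau\|\le\tan2\tau$, for which some unit state has an output of norm at most $1/\Gamma(\tau/2)$ on $(0,\tau)$.

Set $\tau_n=2^{-n}\tau_0$ and $K^*=\bigoplus_{n\ge0}K_{\tau_n}$. Then $K$ is compact and $\|K\|\le\tan2\tau_0$. For small $\tau_0$, exact controllability in time $1$ persists, so (H2) holds. By [DO18, Corollary 1.3], $(A_0+K,B)$ is exactly controllable in every time $T>0$. For $\tau_{n+1}\le T\le\tau_n$, (1.1) gives $\mathcal C(T)\ge\Gamma(\tau_{n+1})\ge\Gamma(T)$. ∎

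## Appendix A. Proof of Lemma 2.7

Let $\delta$ and $C$ be as in (1.2). Set $\kappa=1/2-\delta$ and $\omega(s)=s^{1/2-\nu}\Gamma(1/s)$ for $s\ge1$. Condition (1.2) says that
$$|\log\omega(e^x)-\log\omega(e^{x'})|\le\kappa|x-x'|+\log C,\qquad x,x'\ge0.$$
The function
$$h(x)=\inf_{x'\ge0}\big(\log\omega(e^{x'})+\kappa|x-x'|\big)$$
is therefore $\kappa$-Lipschitz, and $|h(x)-\log\omega(e^x)|\le\log C$ for $x\ge0$. Define $\lambda_0=0$ and, for $n\ge1$,
$$\lambda_{\pm n}=\pm(n-\eta_n),\qquad \eta_n=\frac n2\Big(h\big(\log(n+1)\big)-h(\log n)\Big).$$
Then $|\eta_n|\le\kappa/2<1/4$, so (2.13) holds.

For $s\ge1$, let $f_s(x)=\log(1+s^2/x^2)$. We have
$$f_s'(x)=-\frac{2s^2}{x(x^2+s^2)},\qquad |f_s''(x)|\le\frac4{x^2}.$$
Since $s\prod_{n\ge1}(1+s^2/n^2)=\sinh(\pi s)/\pi$, Taylor's formula gives, uniformly in $s\ge1$,
$$\log\frac{\pi|F(is)|}{\sinh\pi s}=\sum_{n\ge1}\big(f_s(n-\eta_n)-f_s(n)\big)=\sum_{n\ge1}\frac{2\eta_n}n\,\frac{s^2}{n^2+s^2}+O(1).$$
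The last sum differs from $\sum_{n\le s}2\eta_n/n$ by at most $\sum_{n\le s}n/s^2+\sum_{n>s}s^2/n^3=O(1)$. Finally,
$$\sum_{n\le s}\frac{2\eta_n}n=h\big(\log(\lfloor s\rfloor+1)\big)-h(0)=\log\omega(s)+O(1).$$
Hence $|F(is)|\asymp e^{\pi s}\omega(s)$. ∎
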